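# THE MINIMUM VOLUME ELLIPSOID OF THE UNIFORM DISTRIBUTION ON A SPHERE

Claude

*Autonomous unpublished manuscript*

*Abstract.* For every dimension $p\ge2$ and every coverage $\alpha\in[1/2,1)$, we find all ellipsoids of least volume that contain at least a fraction $\alpha$ of the unit sphere. There is an explicit threshold $\alpha_p^*\in(1/2,3/4)$, which equals $2/3$ for $p=2,3$ and tends to about $0.683$. From the threshold on, the unit ball is the only solution. Below it, the solutions are the rotations of one explicit oblate spheroid, whose center is never the origin. It follows that the half-sample minimum volume ellipsoid estimator is inconsistent for both location and shape at every elliptic distribution whose radial part is sufficiently concentrated. We compute the limiting size of both errors.

*Key words and phrases:* Cross-checking, elliptic distribution, Fisher consistency, Löwner ellipsoid, multivariate location and scatter, symmetry breaking.

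## 1. Introduction

Robust estimates of multivariate location and scatter are often judged by comparing them with the sample mean and covariance matrix. The comparison presumes that, for clean elliptic data, both estimate the same center and shape. Affine equivariance guarantees this only if the robust functional is uniquely defined. For the minimum volume ellipsoid (MVE) of Rousseeuw (1985), the standard uniqueness results require a nonincreasing density generator (see Davies (1987, 1992)). Tatsuoka and Tyler (2000) extended uniqueness to certain nonelliptic symmetric distributions, and gave unimodal examples where it fails.

He and Wang (1996) dropped monotonicity. In its place they assumed that the central ellipsoid is the unique MVE (their Condition B), and they proposed using the MVE to cross-check an efficient estimator. This leads to two questions. What does the MVE estimate at an elliptic distribution that violates Condition B? Can the failure be repaired by covering more than half of the data?

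We answer both questions for the uniform distribution on a sphere, of which every spherical distribution is a scale mixture. It is easy to see that the ball is not the MVE there, since a hemisphere fits into a smaller ellipsoid. The difficulty is to solve the nonconvex minimization over all centers and shapes. At coverage $1/2$, the hemisphere turns out to be the best half only for $p\le3$. For $p\ge4$ the best half is a zone between two parallel hyperplanes, and this zone is never symmetric about the equator. To our knowledge, this minimization problem has not been treated before.

The closest results come from other fields. Todd (1982) described the smallest ellipsoid around a *given* slab of a ball. Our threshold is related to the least measure of the set where a polynomial with mean zero is nonnegative. That problem was solved on the circle by Babenko (1984). For quadratic polynomials of a single coordinate, it was solved by Arestov and Raevskaya (1997) when $p=3$ and by Tikhanovtseva (2010) when $p\ge4$, so the numbers $\alpha_p^*$ already occur in their work. Andreev and Yudin (2003) treated spherical harmonics of degree two when $p=3$. As a by-product we settle this problem for all quadratic polynomials in all dimensions. Our plan of reducing an extremal quadric to two distinct eigenvalues has a precedent in the work of Székely and Bakirov (2003) on centered Gaussian quadratic forms. Here most of the work is caused by the unknown center.

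The solution at the sphere is given in Section 2. Section 3 transfers it to nearby distributions and to the cross-checking procedure. All proofs are in the Appendix.

## 2. The MVE at the Sphere

Let $p\ge2$. Write $\mathbb B$ for the closed unit ball of $\mathbb R^p$, $\mathbb S$ for the unit sphere, and $\sigma$ for the uniform distribution on $\mathbb S$. An ellipsoid is a set $E(t,C)=\{x:(x-t)^\top C^{-1}(x-t)\le1\}$ with $C$ positive definite. An *$\alpha$-MVE* at a distribution $G$ is an ellipsoid of least volume among those with $G(E)\ge\alpha$.

Put $k=p$ if $p\le3$. If $p\ge4$, let $k$ be the unique root in $(1,p)$ of

$$k^{2/(p-3)}=\frac{p-1/k}{p-k}.\tag{2.1}$$

For example, $k=2+\sqrt3$ for $p=4$ and $p=5$. Define

$$\xi_+=\sqrt{k/p},\qquad \xi_-=-1/\sqrt{kp},\qquad \alpha_p^*=\sigma\{x:\xi_-\le x_1\le\xi_+\},$$

and put $m=(\xi_++\xi_-)/2>0$ and $h=(\xi_+-\xi_-)/2$. For $0<\rho\le1$, let $E_\rho=E(t_\rho,C_\rho)$, where $b>0$ and

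$$b^{-2}=1-h^2-m^2+\rho^2h^2+\frac{m^2}{\rho^2},\qquad t_\rho=\frac{bm(1-\rho^2)}{\rho}\,e_1,\qquad C_\rho=b^2\,\mathrm{diag}(\rho^2,1,\dots,1).$$

Then $E_1=\mathbb B$. As $\rho$ runs through $(0,1)$, $\sigma(E_\rho)$ increases continuously and strictly from $0$ to $\alpha_p^*$.

**Theorem 2.1.** *Let $p\ge2$ and $1/2\le\alpha<1$.*

(1) *If $\alpha\ge\alpha_p^*$, then $\mathbb B$ is the only $\alpha$-MVE at $\sigma$.*

(2) *If $\alpha<\alpha_p^*$, then the $\alpha$-MVEs at $\sigma$ are exactly the rotations about the origin of $E_\rho$, where $\rho\in(0,1)$ solves $\sigma(E_\rho)=\alpha$.*

(3) *We have $1/2<\alpha_p^*<3/4$ and $\alpha_2^*=\alpha_3^*=2/3$. As $p\to\infty$, $\alpha_p^*\to2\Phi(1)-1$, where $\Phi$ is the standard normal distribution function.*

Table 1 describes the solution at the usual coverage $1/2$. The shape error persists in high dimensions, since $\rho\to\Phi^{-1}(3/4)$.

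Table 1. The threshold, and the MVE at coverage 1/2

| $p$ | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|
| threshold $\alpha_p^*$ | 0.667 | 0.667 | 0.659 | 0.657 | 0.683 |
| eigenvalue ratio $\rho^2$ | 0.333 | 0.500 | 0.585 | 0.605 | 0.455 |
| length of $t_\rho$ | 0.333 | 0.250 | 0.198 | 0.165 | 0 |
| volume relative to $\mathbb B$ | 0.770 | 0.844 | 0.879 | 0.892 | 0.886 |

By part (1), the ball is the smallest ellipsoid around every closed subset of $\mathbb S$ of measure at least $\alpha_p^*$. Considering only ellipsoids near $\mathbb B$ gives the by-product mentioned in Section 1.

**Corollary 2.2.** *If a polynomial $f$ of degree at most two is nonconstant on $\mathbb S$ and $\int f\,d\sigma=0$, then $\sigma\{f\ge0\}\ge1-\alpha_p^*$. Equality holds for $f=(x_1-\xi_-)(x_1-\xi_+)$.*

## 3. Cross-Checking near the Sphere

Although $\sigma$ has no density, the phenomenon is stable under weak perturbations.

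**Theorem 3.1.** *Suppose that $G_n\to\sigma$ weakly, that $\alpha_n\to\alpha\in[1/2,1)$, and that $E(t_n,C_n)$ is an $\alpha_n$-MVE at $G_n$. Then $t_n$, $C_n$ and $C_n^{-1}$ are bounded, and every limit point is an $\alpha$-MVE at $\sigma$.*

Now consider an independent sample from $X=\mu+R\Sigma^{1/2}U$, where $\Sigma$ is positive definite, $U\sim\sigma$, and $R\ge0$ is independent of $U$. Let $E(t_n,C_n)$ be any ellipsoid of least volume covering $[(n+1)/2]$ observations. Its errors can be measured by the affine invariant quantities

$$\Delta_1=(t_n-\mu)^\top C_n^{-1}(t_n-\mu),\qquad \Delta_2=\frac{\lambda_{\min}(\Sigma^{-1}C_n)}{\lambda_{\max}(\Sigma^{-1}C_n)}.$$

For a consistent estimator these tend to $0$ and $1$.

**Theorem 3.2.** *Let $\rho$ solve $\sigma(E_\rho)=1/2$. For each $\varepsilon>0$ there is $\eta=\eta(p,\varepsilon)>0$ such that the following hold whenever $P(|R-1|>\eta)<\eta$.*

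(1) *No ellipsoid centered at $\mu$ is a $1/2$-MVE at the law of $X$.*

(2) *With probability one, for all large $n$,*
$$|\Delta_1-m^2(1-\rho^2)^2/\rho^4|<\varepsilon\qquad\text{and}\qquad|\Delta_2-\rho^2|<\varepsilon.$$

(3) *If $ER^2<\infty$, then (2) also holds with $(\mu,\Sigma)$ replaced by the sample mean and covariance matrix.*

After rescaling, the theorem applies to the Kotz generator $g(y)\propto y^Ne^{-y}$ for all large integers $N$. This density is smooth and has all moments, yet Condition B fails for it. When $p=3$, for instance, the two discrepancies between the MVE and the classical estimator settle near $1/9$ and $1/2$, although the data contain no outliers. A cross-check with tighter tolerances than these will eventually discard the consistent estimator in favor of the inconsistent one.

## 4. Concluding Remarks

The MVE with coverage $\alpha\ge1/2$ has asymptotic breakdown point $1-\alpha$. Among these estimators, the highest breakdown point compatible with consistency at the sphere is therefore exactly $1-\alpha_p^*$. The common choice $\alpha=3/4$ is consistent there in every dimension, and $\alpha=1/2$ is consistent in none.

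For thin shells with a density and $\alpha\ge\alpha_p^*$, Theorem 3.1 shows only that the MVE is close to the ball. We do not claim exact Fisher consistency for them. A characterization of Condition B for general radial distributions remains open.

## Appendix: Proofs

### A.1. The spheroids $E_\rho$

With $k=e^l$, equation (2.1) becomes $\sum_{j\ge1}p^{-j}\sinh(jl)/(jl)=1/(p-3)$. The left side increases from $1/(p-1)$ to $\infty$ on $0<l<\log p$, so there is exactly one root. Keeping only the first term shows that $k\to1$ as $p\to\infty$.

For $|u|=1$, direct expansion gives

$$|t_\rho+C_\rho^{1/2}u|^2-1=b^2(1-\rho^2)(u_1-\xi_-)(\xi_+-u_1).\tag{A.1}$$

Hence, for $\rho<1$, $E_\rho\cap\mathbb S$ is the zone $x_-\le x_1\le x_+$, where $x_\pm=b(m/\rho\pm\rho h)$ and $1-x_\pm^2=b^2(1-\xi_\pm^2)$. Under $\sigma$, the variable $y=x_1/(1-x_1^2)^{1/2}$ has density $c_p(1+y^2)^{-p/2}$. Since $|\xi_-|<\xi_+$,

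$$\frac{d\sigma(E_\rho)}{d\rho}=c_pb^p\Big\{(1-\xi_+^2)^{\frac{p-1}2}\Big(h-\frac m{\rho^2}\Big)+(1-\xi_-^2)^{\frac{p-1}2}\Big(h+\frac m{\rho^2}\Big)\Big\}>0.$$

The limits of $\sigma(E_\rho)$ at $0$ and $1$ are $0$ and $\alpha_p^*$. The relative volume is $\rho b^p$, with logarithmic derivative

$$(b^2/\rho)\{1-h^2-m^2-(p-1)\rho^2h^2+(p+1)m^2/\rho^2\}.$$

The expression in braces decreases in $\rho$, and it vanishes at $\rho=1$ because $h^2-m^2=1/p$. So the volume is strictly increasing on $(0,1]$.

We use John's theorem in the following form (John (1948), Ball (1992)). A compact set not contained in a hyperplane has a unique smallest enclosing ellipsoid. An enclosing ellipsoid is the smallest one if and only if, in coordinates that make it the unit ball, its contact points carry a probability measure with mean $0$ and covariance $I/p$.

For $p\le3$ the zones above are caps. The criterion holds for them, including at $\rho=1$, with mass $1/(p+1)$ at $u=e_1$ and the rest spread uniformly on $u_1=-1/p$. Thus:

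$$\text{for }p\le3,\text{ the smallest ellipsoid around a cap is a rotation of some }E_\rho,\ 0<\rho\le1.\tag{A.2}$$

The main step is the following proposition, whose proof occupies Sections A.2–A.5.

**Proposition A.** *If $1/2\le\alpha<1$ and $E\ne\mathbb B$ is an $\alpha$-MVE at $\sigma$, then $E$ is a rotation of $E_\rho$ for some $\rho<1$.*

### A.2. The first variation

Let $E=E(t,C)$ be as in Proposition A. Then $\sigma(E)<1$, since otherwise $E\supset\mathbb B$. The origin is interior to $E$, since otherwise $E\cap\mathbb S$ is a compact subset of an open hemisphere.

Rotate so that $C=\mathrm{diag}(d_1,\dots,d_p)$ with $d_1\le\dots\le d_p$, and so that $\beta=C^{1/2}t$ has at most one nonzero coordinate in each eigenspace. Call an eigenvalue *shifted* if its eigenspace has such a coordinate. In the coordinates $x=t+C^{1/2}u$, the ellipsoid is $\{s\le0\}$ and the support of $\sigma$ is $\{r=0\}$, where

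$$s=u\cdot u-1,\qquad r=u\cdot Cu+2\beta\cdot u+|t|^2-1.$$

The dot product is bilinear for complex vectors as well. A *quadratic* is a polynomial of degree at most two, and $\langle\cdot\rangle$ is the average over $\{s=0\}$.

As usual, $\delta(f)\,du$ is surface measure on $\{f=0\}$ divided by $|\nabla f|$, and $\delta'(f)$ is the derivative of $\delta(f+\epsilon)$ at $\epsilon=0$. Thus $f\delta'(f)=-\delta(f)$. Products of these are used where the surfaces are transversal. For small real quadratics $\phi$, put

$$W(\phi)=\int\delta(r)1\{s+\phi\le0\}\,du,\qquad V(\phi)=\int1\{s+\phi\le0\}\,du.$$

These are proportional to the coverage and the volume of $\{s+\phi\le0\}$. By minimality, $V(\phi)<V(0)$ implies $W(\phi)<W(0)$. The derivative of $V$ at $0$ is $-\omega\langle\cdot\rangle$, where $\omega=\int\delta(s)\,du$.

We work with the pencil $Q_w=r-ws$ and with $q=\frac12\nabla Q_w=(C-wI)u+\beta$. If $w$ is not a shifted eigenvalue, then

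$$Q_w=\sum_i(d_i-w)(u_i-a_i)^2+D(w),\qquad D(w)=|t|^2-1+w-\sum_{\beta_i\ne0}\frac{\beta_i^2}{d_i-w}.$$

Here $a_i=a_i(w)=-\beta_i/(d_i-w)$, read as $0$ if $\beta_i=0$. Note that $D'=1-a\cdot a$. The equation $D'=0$ is the secular equation of Forsythe and Golub (1965). We also put

$$M(w)=\frac1p\sum_{i=1}^p\frac1{w-d_i}.$$

A critical point of $r$ on $\{s=0\}$ satisfies $q=0$ for some real multiplier $w$. If $a$ and $\tilde a$ are critical points with multipliers $w$ and $\tilde w$, expanding $Q_w$ about $a$ and $Q_{\tilde w}$ about $\tilde a$ gives the known identity (Gander (1981))

$$2\{r(\tilde a)-r(a)\}=(\tilde w-w)|\tilde a-a|^2.\tag{A.3}$$

Let $\Gamma=\{r=s=0\}$, and let $\Gamma_0\subset\Gamma$ be the set where the two surfaces are tangent. If $\Gamma_0\ne\emptyset$, then by (A.3) its points share one multiplier $w^*$. This multiplier is nonzero because $\nabla r\neq0$ on $\{r=0\}$. For $a\in\Gamma_0$,

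$$Q_{w^*}=(u-a)\cdot\Lambda(u-a),\qquad\Lambda=C-w^*I.$$

Since $s$ takes both signs on $\{r=0\}$, the matrix $\Lambda$ is indefinite. So $\Gamma_0$ lies in the affine subspace $a+\ker\Lambda$, of codimension at least two. Therefore $\Gamma_0$ does not disconnect $\{r=0\}$, whereas $\Gamma$ does. Hence the measure $\nu=\delta(r)\delta(s)\,du$ on $\Gamma\setminus\Gamma_0$ is not zero.

The first lemma is an isotropy condition of John's type. A similar condition for convex bodies appears in Artstein-Avidan and Katzin (2016).

**Lemma A.1.** *The measure $\nu$ is finite. There are $\kappa>0$ and a finite measure $\nu_0\ge0$ on $\Gamma_0$ such that $\nu(\phi)+\nu_0(\phi)=\kappa\langle\phi\rangle$ for all quadratics $\phi$. In particular, $\langle r\rangle=0$.*

**Proof.** Suppose that $\langle\phi\rangle>0$ and that $\phi<0$ on $\Gamma_0$. Let $0\le\chi\le1$ be smooth, zero near $\Gamma_0$, and one where $\phi\ge0$. As $\theta\downarrow0$,

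$$W(\theta\phi)-W(0)\ge-\theta\nu(\chi\phi)+o(\theta),$$

while $V$ decreases. So $\nu(\chi\phi)\ge0$.

Apply this to $\phi_0=f^2-c$, where $f$ is a nonconstant affine function vanishing on $\Gamma_0$ and $c>0$ is small. Letting $\chi\uparrow1$ off $\Gamma_0$ shows that $\nu$ is finite. It follows that $\nu(\phi)\ge0$ for all $\phi$ as above. Adding small multiples of $\phi_0$ extends this to $\langle\phi\rangle\ge0$ and $\phi\le0$ on $\Gamma_0$.

The functional $\langle\cdot\rangle$ and the negatives of the evaluations on $\Gamma_0$ form a compact set of functionals, all positive at $\phi_0$. They therefore generate a closed convex cone, which contains $\nu$ by separation. Finally, take $\phi=1$ and $\phi=r$. ∎

### A.3. Tangencies

If $p\le3$ and $E\cap\mathbb S$ is a cap up to finitely many points, then $E$ is the smallest ellipsoid around that cap, and Proposition A follows from (A.2). This happens when $p=2$ and $\Gamma_0\ne\emptyset$, since a trigonometric polynomial of degree two with a multiple zero changes sign at most twice.

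**Lemma A.2.** *If $\Gamma_0\ne\emptyset$, then $\Lambda$ is invertible, so $\Gamma_0$ is a single point.*

**Proof.** Write $Q=Q_{w^*}$. Suppose that a polynomial vector field $X$ vanishes on $\Gamma_0$ and satisfies $Xs=0$ and $XQ=fQ+f_1s$, with $f$ and $f_1$ polynomials. Then

$$\nu(\operatorname{div}X-f)=0.\tag{A.4}$$

To see this, take a cutoff $\chi$ that vanishes within distance $\epsilon$ of $\Gamma_0$, equals one beyond distance $2\epsilon$, and has gradient $O(1/\epsilon)$. Integrating $\operatorname{div}\{\chi X\delta(Q)\delta(s)\}$ gives $\nu\{\chi(\operatorname{div}X-f)+X\chi\}=0$. Since $X\chi$ is uniformly bounded and $\nu$ is finite, (A.4) follows as $\epsilon\to0$.

Now suppose that $\Lambda$ has rank $j<p$. Recall that $j\ge2$. Fix $a\in\Gamma_0$. Let $v$ be the projection of $u$ onto $\ker\Lambda$, and let $y$ be the projection of $u-a$ onto the orthogonal complement. The field $X=|v|^2y-(y\cdot u)v$ satisfies $Xs=0$ and $XQ=2|v|^2Q$. Hence $\nu(\psi)=0$ for

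$$\psi=(j-2)|v|^2-(p-j)\,y\cdot u.$$

But $\psi\ge0$ on $\Gamma_0$ and $\langle\psi\rangle=-2(p-j)/p<0$. This contradicts Lemma A.1. ∎

**Lemma A.3.** *Suppose that $p\ge4$ or $\Gamma_0=\emptyset$. The measures $\nu_{\epsilon,\phi}=\delta(r-\epsilon)\delta(s+\phi)\,du$, taken on the transversal part of the intersection, are weakly continuous in $(\epsilon,\phi)$ near $(0,0)$. Moreover, Lemma A.1 holds with $\nu_0=0$.*

**Proof.** Continuity is clear away from $\Gamma_0$. At $a\in\Gamma_0$, the Hessian of $s$ on $\{r=0\}$ is a nonzero multiple of $\Lambda$ restricted to a hyperplane, so its rank is at least $p-2\ge2$. By the Morse lemma with parameters, there are local coordinates on $\{r=\epsilon\}$ in which

$$s+\phi=\pm y_1^2\pm y_2^2+f_{\epsilon,\phi}(z),\qquad z\in\mathbb R^{p-3},$$

with $f$ analytic in all its arguments. The $z$-marginal of $\nu_{\epsilon,\phi}$ in this chart has density at most a constant times $1+\big|\log|f_{\epsilon,\phi}(z)|\big|$.

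The tangency is isolated, so $f_{0,0}\not\equiv0$. Thus some directional derivative, of order $j\ge1$ say, is nonzero at the origin. In a small chart, the set $\{|f_{\epsilon,\phi}|\le\tau\}$ then has measure $O(\tau^{1/j})$, uniformly for small parameters. The marginal densities are therefore uniformly integrable. All tangencies lie over the null set $\{f_{\epsilon,\phi}=0\}$, and weak continuity follows.

By the coarea formula, for any smooth $j(u)$ the function

$$W_j(\phi)=\int j\,\delta(r)1\{s+\phi\le0\}\,du$$

is now $C^1$ near $0$, with derivative $\psi\mapsto-\nu_{0,\phi}(j\psi)$. In particular $W$ is $C^1$. So $\langle\phi\rangle>0$ implies $\nu(\phi)\ge0$, and $\nu=\kappa\langle\cdot\rangle$ on quadratics, with $\kappa=\nu(1)$. ∎

**Lemma A.4.** *Let $\Gamma_0\ne\emptyset$. If $p=3$, then $E\cap\mathbb S$ is a cap up to one point. If $p\ge4$, then $w^*>d_2$.*

**Proof.** Write $\Gamma_0=\{a\}$, $y=u-a$ and $\phi=u\cdot\Lambda^{-1}(u+a)$. The field $X=\phi y-(y\cdot u)\Lambda^{-1}(u+a)$ satisfies $Xs=0$ and $XQ=2\phi Q-2(y\cdot u)s$. By (A.4), $\nu(\psi)=0$ for

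$$\psi=(p-2)\phi-2a\cdot\Lambda^{-1}u-(y\cdot u)\operatorname{tr}\Lambda^{-1}.$$

We have $\psi(a)=2(p-3)\,a\cdot\Lambda^{-1}a$ and $\langle\psi\rangle=-2\operatorname{tr}\Lambda^{-1}/p$. Lemma A.1 for $p=3$, or Lemma A.3 for $p\ge4$, gives $\operatorname{tr}\Lambda^{-1}=0$.

Suppose that $\Lambda$ has exactly one negative eigenvalue $-\lambda$, counted with multiplicity. The reciprocals of the other eigenvalues sum to $1/\lambda$, so these eigenvalues sum to at least $(p-1)^2\lambda$. Hence

$$0=\langle Q\rangle=\operatorname{tr}\Lambda/p+a\cdot\Lambda a\ge(p-2)\lambda-\lambda.$$

This is impossible for $p\ge4$, so in that case $w^*>d_2$.

For $p=3$ the argument applies to $\Lambda$ or to $-\Lambda$, and equality must hold. Thus two eigenvalues coincide, and both $a$ and $\beta=-\Lambda a$ lie on the remaining axis. On $\mathbb S$, the inequality defining $E$ is then quadratic in the axial coordinate, with a root at a pole. It changes sign at most once. ∎

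From now on we may assume that either $\Gamma_0=\emptyset$, or $p\ge4$ and $w^*$ exceeds $d_2$ and is not an eigenvalue. Conditions involving $w^*$ are void when $\Gamma_0=\emptyset$.

### A.4. The second variation

The vector fields $L_{ij}=\frac14(\partial_jr\,\partial_i-\partial_ir\,\partial_j)$ are divergence free, annihilate $r$, and map quadratics to quadratics. Put

$$\ell_{ij}=L_{ij}s=u_iq_j-u_jq_i.$$

The last expression does not depend on $w$.

Call a quadratic $\phi$ *admissible* if, near $\Gamma_0$, it is a combination of $s$ and the $\ell_{ij}$ with smooth coefficients. These functions have no other common zero on $\{r=0\}$. A partition of unity therefore gives

$$\phi=Xs+fs\quad\text{near }\{r=0\},\qquad Xr=0,$$

with $X$ and $f$ smooth. Every small $\epsilon\ne0$ is a regular value of $r$ on $\{s=0\}$. For a polynomial $P$, define

$$H_\epsilon(P)=\int\delta'(s)\Big\{\frac1\omega-\frac{\delta(r-\epsilon)}\kappa\Big\}P\,du,$$

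and let $H(P)$ be its limit as $\epsilon\to0$, when that exists. If $\phi$ is admissible, then $H(\phi\psi)$ exists for every polynomial $\psi$. This follows from Lemma A.3, because integration by parts gives

$$-\int\delta'(s)\delta(r-\epsilon)\phi\psi\,du=\nu_{\epsilon,0}\{\operatorname{div}(\psi X)+f\psi\}.\tag{A.5}$$

**Lemma A.5.**

(1) *If $\phi$ is real and admissible and $\langle\phi\rangle=0$, then $H(\phi^2)\le0$.*

(2) *For every quadratic $\psi$, $H(s\psi)=H(\ell_{ij}\psi)=0$.*

(3) *If $\psi=u\cdot Au+v\cdot u$ is admissible, then $H(r\psi)=-\operatorname{tr}(AC)/p-v\cdot\beta$.*

**Proof.** (1) With $s_\theta=s+\theta\phi$ we have $\phi=Xs_\theta+fs_\theta-\theta(X\phi+f\phi)$. The divergence theorem gives $\nu_{0,\theta\phi}(Xs_\theta)=W_{\operatorname{div}X}(\theta\phi)$. If $0$ is a critical value of $s_\theta$, this identity follows from nearby regular values by Lemma A.3. Hence

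$$\frac d{d\theta}W(\theta\phi)=-\nu_{0,\theta\phi}(\phi)=-\nu(\phi)+\theta\,\nu\{\operatorname{div}(\phi X)+f\phi\}+o(\theta).$$

The function $\mathcal L=W/\kappa-V/\omega$ is $C^1$ and is stationary at $0$. By (A.5), for each constant $c$,

$$\mathcal L(\theta\phi+\theta^2c)=\mathcal L(0)+\theta^2H(\phi^2)/2+o(\theta^2).$$

If $H(\phi^2)>0$, choose $c$ so that $V/\omega$ decreases by $\theta^2H(\phi^2)/4+o(\theta^2)$. Then $W$ increases, which is a contradiction.

(2) Use $s\delta'(s)=-\delta(s)$ and $\ell_{ij}\delta'(s)=L_{ij}\delta(s)$. The two limits are the values of $\nu/\kappa-\langle\cdot\rangle$ at the quadratics $\psi$ and $L_{ij}\psi$, and both are zero.

(3) Since $H_\epsilon(\psi)$ is bounded,

$$H(r\psi)=\lim_{\epsilon\to0} H_\epsilon\{(r-\epsilon)\psi\}=\frac1\omega\int\delta'(s)r\psi\,du=-\tfrac12\big\langle(p-2+u\cdot\nabla)(r\psi)\big\rangle.$$

Now use $\langle u_i^2\rangle=1/p$, $\langle u_i^2u_j^2\rangle=(1+2\delta_{ij})/\{p(p+2)\}$ and $\langle r\rangle=0$. ∎

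**Lemma A.6.**

(1) *Every shifted eigenvalue is simple, and $d_1$ is shifted.*

(2) *At every unshifted eigenvalue, $D>0$ and $D'>0$.*

(3) *All zeros of $D'$ are real.*

(4) *Let $w>d_1$, $w\ne w^*$, be a zero of $D'$. Then $D(w)\ne0$. If the zero is simple, then $MDD''\ge0$ at $w$. If it is multiple, then $M(w)=0$ and $D(w)>0$.*

**Proof.** *Step 1: unshifted coordinates.* Let $\beta_j=0$ and take $w=d_j$. Then $q_j=0$, so $u_jq_i=\ell_{ji}$ for all $i$. Since $q\ne0$ on $\Gamma_0$, the function $u_j$ is admissible. Lemma A.5 gives

$$H(ru_j^2)=-d_j/p,\qquad H(u_j^2q_if)=0\quad\text{for affine }f.$$

If $d_j$ were shifted, some $q_i$ would be a nonzero constant. Then $Q_w$ would be a combination of the $q_i$ with affine coefficients, which would give $H(ru_j^2)=0$. So shifted eigenvalues are simple.

For unshifted $d_j$, it is $Q_w-D(d_j)$ that is such a combination. Hence $D(d_j)H(u_j^2)=-d_j/p$. As $\langle u_j\rangle=0$, Lemma A.5(1) yields

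$$D(d_j)>0,\qquad H(u_j^2)<0.$$

For $w<d_1$ we have $D(w)=\min Q_w\le\min_{s=0}r<0$. So $d_1$ cannot be unshifted, and (1) is proved. Moreover $D'(0)=1-t\cdot C^{-1}t>0$, because the origin is interior to $E$. Thus $D'$ has a zero $w_1\in(0,d_1)$. At $w_1$, the values of $D$, $D''$ and $M$ are all negative.

*Step 2: test polynomials.* For complex $w$ that is not an eigenvalue, put $K=(C-wI)^{-1}$ and $\phi_w=u\cdot K(u+a)$. Then $\langle\phi_w\rangle=-M(w)$ and $\phi_w(a)=-D''(w)$. Since $Kq=u-a$,

$$\phi_wq_j=\sum_i\{K(u+a)\}_i\,\ell_{ij}+u_js+D'(w)u_j.\tag{A.6}$$

For $\psi=\phi_w$, the right side of Lemma A.5(3) equals $wM(w)-D'(w)$.

Now let $D'(w)=0$ and $w\ne w^*$. By (A.6), $\phi_w$ is admissible. It also vanishes at $a(\tilde w)$ for every other zero $\tilde w$ of $D'$, because at that point $s=\ell_{ij}=0$ and $q=(\tilde w-w)a(\tilde w)\ne0$.

For any quadratic $\psi$, the difference $\psi-\psi(a)$ is a combination of the $q_j$ with affine coefficients. So (A.6) and Lemma A.5 give

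$$H(\phi_w\psi)=\psi(a)H(\phi_w),\qquad D(w)H(\phi_w)=wM(w).\tag{A.7}$$

If $w$ is real, then $D(w)\ne0$, since otherwise $a\in\Gamma_0$ and $w=w^*$. For real $w$ we therefore have

$$H(\phi_w^2)=-wM(w)D''(w)/D(w).\tag{A.8}$$

In particular, $H(\phi_{w_1}^2)>0$. This yields the following rule for real admissible $\psi$:

$$\psi(a(w_1))=0\ \text{ and }\ \langle\psi\rangle\ne0\quad\Longrightarrow\quad H(\psi^2)<0.\tag{A.9}$$

Indeed, $\psi+c\phi_{w_1}$ has mean zero for some $c\ne0$. By Lemma A.5(1) and (A.7), $H(\psi^2)+c^2H(\phi_{w_1}^2)\le0$.

*Step 3: proof of (2).* Let $w=d_j$ be unshifted, and put $\psi=\sum_{d_i=d_j}u_i^2$. The polynomial $\psi-D'(d_j)-s$ is a combination of the $q_i$ with affine coefficients. So $H(\psi^2)=D'(d_j)H(\psi)$. Here $H(\psi)<0$ by Step 1, and $H(\psi^2)<0$ by (A.9). This proves (2). In particular, no zero of $D'$ is an eigenvalue.

*Step 4: proof of (3).* At a nonreal zero $w$ we have $M(w)\ne0$, and $H(\phi_w\phi_{\bar w})=0$ by (A.7). Choose a complex $\zeta$ with $\operatorname{Re}\{\zeta^2H(\phi_w^2)\}\ge0$ and $\operatorname{Re}\{\zeta M(w)\}\ne0$. Then $\psi=\operatorname{Re}(\zeta\phi_w)$ violates (A.9).

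*Step 5: proof of (4).* If $M(w)\ne0$, then (A.8) and (A.9) give $MDD''>0$. This settles simple zeros. It also shows that $M(w)=0$ at a multiple zero, and hence that $H(\phi_w)=0$ there.

At a multiple zero, put $\dot\phi=\partial_w\phi_w$. Differentiating (A.6) shows that $\dot\phi q_j-\phi_wu_j$ is a combination of the $\ell_{ij}$ with affine coefficients. As in Step 2, $\dot\phi$ is admissible, vanishes at $a(w_1)$, and satisfies $H(\dot\phi\psi)=\psi(a)H(\dot\phi)$ for quadratics $\psi$. Furthermore,

$$H(r\dot\phi)=wM'(w)<0,\qquad\dot\phi(a)=3a\cdot K^2a>0,\qquad\langle\dot\phi\rangle=-M'(w)\ne0.$$

By (A.9), $H(\dot\phi^2)=\dot\phi(a)\,wM'(w)/D(w)$ is negative. Hence $D(w)>0$. ∎

Let $n$ be the number of shifted eigenvalues. The function $D'$ has $2n$ zeros, counted with multiplicity. It is monotone on the two unbounded intervals determined by its poles, and $D'''<0$ between consecutive poles. Since all the zeros are real, they can be listed as

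$$w_1<w_2\le w_3<w_4\le\dots<w_{2n}.$$

The $i$th shifted eigenvalue lies in $(w_{2i-1},w_{2i})$, and $D'<0$ on the rest of this interval. By Lemma A.6(2), the closed interval contains no other eigenvalue. In particular, $w_2<d_2$.

**Lemma A.7.** *We have $D(w_i)>0$ for all $i\ge3$, and $\Gamma_0=\emptyset$.*

**Proof.** By (A.3), it suffices for the first claim to treat $w_3$ when $n\ge2$. The function $D$ increases on $[w_2,w_3]$. If this interval contains an eigenvalue, we are done by Lemma A.6(2).

Otherwise $w_3<d_2$, so Lemma A.6(4) applies to both $w_2$ and $w_3$. It settles the case $w_2=w_3$. If $w_2<w_3$ and $D(w_3)<0$, then $D(w_2)<0$ and $D''(w_2)>0>D''(w_3)$. Hence $M(w_2)\le0\le M(w_3)$. This is impossible, since $M$ strictly decreases between eigenvalues.

Finally, $w^*$ would be a common zero of $D$ and $D'$ exceeding $w_2$, and there is none. ∎

### A.5. A differential equation

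Define $T(w)=\int_{|u|\le1}\delta(Q_w)\,du$. Since $\Gamma_0=\emptyset$, the quadric $\{Q_w=0\}$ is transversal to $\{s=0\}$. So $T$ is smooth near every real $w$ for which this quadric has no singular point in the closed unit ball. This includes all $w$ with $D(w)\ne0$ or $D'(w)<0$, and all shifted eigenvalues. Put

$$c=2\kappa/p,\qquad Z=T-c,\qquad\Theta(w)=\prod_i|w-d_i|^{1/2}.$$

Note that $\Theta'/\Theta=pM/2$.

**Lemma A.8.** *If $w$ is real, is not an eigenvalue, and $D(w)\ne0$, then*

$$(\Theta Z)'=\frac{D'}D\Big(\frac{p-2}2\,\Theta Z-c\,\Theta\Big).\tag{A.10}$$

**Proof.** Let $J(\psi)=\int_{|u|\le1}\delta'(Q_w)\psi\,du$ and $y=u-a$. Apply the divergence theorem to $\partial_i\delta(Q_w)$ and to $\partial_i\{y_i\delta(Q_w)\}$. The boundary terms are $2\nu(u_i)=0$ and $2\nu(u_iy_i)=c$. Hence

$$J(y_i)=0,\qquad2(d_i-w)J(y_i^2)=-Z.$$

The identity $J(Q_w)=-T$ now reads $DJ(1)=\frac{p-2}2Z-c$. Also,

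$$Z'=J(1-u\cdot u)=D'J(1)-\sum_iJ(y_i^2)=D'J(1)-\frac p2MZ.$$

Eliminating $J(1)$ gives (A.10). ∎

**Lemma A.9.** *The only shifted eigenvalue is $d_1$.*

**Proof.** Suppose that $n\ge2$, and let $d\in(w_3,w_4)$ be the second shifted eigenvalue. On $(w_3,d)$, the function $D$ decreases from $\tau_0=D(w_3)>0$ to $-\infty$. Let $w(\tau)$, $\tau<\tau_0$, be its inverse. We show that all derivatives of $\vartheta(\tau)=\Theta(w(\tau))$ are nonnegative, and then that this contradicts (A.10).

*Step 1: a factorization.* The rational function $M/D'$ vanishes at infinity and at the shifted eigenvalues. By Lemmas A.6 and A.7, its poles are real and simple. Its residues are positive at $w_1$ and at the unshifted eigenvalues. At a double zero of $D'$ the residue is $2M'/D'''>0$. At a simple zero $w_i$ with $i\ge3$ it is $M/D''\ge0$.

A negative residue can therefore occur only if $w_2$ is simple and $M(w_2)<0$. In that case let $\zeta$ be the zero of $M$ in $(d_1,w_2)$. Otherwise put $\zeta=w_2$. Since no pole lies in $[\zeta,w_2)$,

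$$\frac M{D'}=\Big(1+\frac{w_2-\zeta}{w-w_2}\Big)N(w),\qquad N(w)=\sum_j\frac{c_j}{w-z_j},\tag{A.11}$$

with $c_j>0$, $z_j$ real and $N(d)=0$. Both factors have nonnegative imaginary part in the lower half-plane.

*Step 2: signs of the derivatives.* All critical values of the rational map $D$ are real. So $w(\tau)$ continues analytically to the upper half-plane. It takes no real value there, and $w'(\tau)<0$ for real $\tau<\tau_0$, so its values lie in the lower half-plane.

We use Nevanlinna's representation (see Donoghue (1974)). Suppose that $f$ is analytic with $\operatorname{Im}f\ge0$ in the upper half-plane, and extends analytically with real values across $(-\infty,\tau_0)$. Then

$$f'(\tau)=c_0+\int_{[\tau_0,\infty)}(x-\tau)^{-2}\,d\pi(x)$$

for some $c_0\ge0$ and some measure $\pi\ge0$. Hence $f^{(j)}\ge0$ on $(-\infty,\tau_0)$ for all $j\ge1$.

This applies to both factors in (A.11), composed with $w(\tau)$. Both have nonnegative limits at $-\infty$, so they are nonnegative as well. Since $\vartheta'=(p/2)(M/D')(w(\tau))\,\vartheta$, induction with the Leibniz rule gives $\vartheta^{(j)}\ge0$ for all $j$. No derivative vanishes identically on $(-\infty,0)$, because $\vartheta$ is positive and tends to $0$ at $-\infty$.

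*Step 3: the contradiction.* The function $Y(\tau)=(\Theta Z)(w(\tau))$ is smooth on $(-\infty,\tau_0)$, an interval that contains $0$. By (A.10),

$$\tau Y'-\frac{p-2}2Y=-c\vartheta.$$

Differentiating $p$ times gives

$$\frac d{d\tau}\big\{|\tau|^{p/2+1}Y^{(p)}(\tau)\big\}=c\,|\tau|^{p/2}\vartheta^{(p)}(\tau),\qquad\tau<0.\tag{A.12}$$

The expression in braces tends to $0$ as $\tau\uparrow0$. Near $-\infty$, $w(\tau)-d$ is an analytic function of $1/\tau$ with a simple zero, and $T$ is smooth at $d$. So $Y$ is $|\tau|^{-1/2}$ times a smooth function of $1/\tau$, and $Y^{(p)}=O(|\tau|^{-p-1/2})$. The expression in braces therefore tends to $0$ at $-\infty$ as well. But the right side of (A.12) has a positive integral over $(-\infty,0)$. ∎

**Proof of Proposition A.** By Lemma A.9, $D'$ increases on $(d_1,\infty)$. By Lemma A.6(2), $D$ and $D'$ are then positive on $[d_2,\infty)$. Between two consecutive distinct unshifted eigenvalues, (A.10) gives

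$$\big(D^{-(p-2)/2}\,\Theta Z\big)'=-c\,\Theta D'D^{-p/2}<0.$$

This is impossible, because $\Theta$ vanishes at both endpoints and $Z$ is bounded. Hence $d_1<d_2=\dots=d_p$ and $\beta=\beta_1e_1$. After a rotation we may take $\beta_1>0$.

On $\{s=0\}$, $r$ is now a concave quadratic in $u_1$. Under $\nu/\kappa$, the coordinate $u_1$ has mean zero and variance $1/p$. So this quadratic has roots $-1<\eta_-<0<\eta_+<1$, the values $\pm1$ being excluded by transversality. From $\langle r\rangle=0$ we get $\eta_-\eta_+=-1/p$, and from $\beta_1>0$ we get $\eta_+>|\eta_-|$.

The $\nu$-masses at the two roots are proportional to $(1-\eta_\pm^2)^{(p-3)/2}$. So $\nu(u_1)=0$ means that

$$\eta_+(1-\eta_+^2)^{(p-3)/2}=|\eta_-|(1-\eta_-^2)^{(p-3)/2}.$$

For $p\le3$ this is impossible, and only the tangent case of Section A.3 occurs. For $p\ge4$ it is (2.1) with $k=p\eta_+^2$, so $\eta_\pm=\xi_\pm$. Put $\rho^2=d_1/d_2$. Comparing coefficients in $r=(d_2-d_1)(u_1-\xi_-)(\xi_+-u_1)$ determines $t$ and $d_2$ from $\rho$. By (A.1), $E=E_\rho$. ∎

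### A.6. Proofs of the results in Sections 2 and 3

We first record a compactness fact. Let $G_n\to\sigma$ weakly, and let ellipsoids $E^{(n)}$ have bounded volumes and $\liminf G_n(E^{(n)})\ge\alpha>0$. Thin slabs have uniformly small $G_n$-measure for large $n$, so the smallest semi-axes are bounded below. The largest semi-axes are then bounded above, and the centers are bounded by tightness. Any limit $E$ has $\sigma(E)\ge\alpha$, by the portmanteau theorem applied to dilations of $E$.

**Proof of Theorem 2.1.** Taking $G_n=\sigma$ shows that an $\alpha$-MVE exists. Parts (1) and (2) follow from Proposition A and the monotonicity of coverage and volume in Section A.1.

By John's theorem, $\mathbb B$ is not the smallest ellipsoid around a hemisphere. So part (1) forces $\alpha_p^*>1/2$. The values for $p=2,3$ are immediate. Since $k\to1$, we have $\sqrt p\,\xi_\pm\to\pm1$, which gives the limit of $\alpha_p^*$. In the same way $\sigma(E_\rho)\to2\Phi(\rho)-1$ and $\rho b^p\to\rho e^{(1-\rho^2)/2}$, which gives the last column of Table 1.

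It remains to prove $\alpha_p^*<3/4$ for $p\ge4$. Let $\Psi(z)=2\{1-\Phi(z)\}$ and $\Psi_p(z)=\sigma\{\sqrt p\,|x_1|>z\}$. Represent $x$ as a normalized Gaussian vector. Since $v\mapsto\Psi(\sqrt v)$ is convex, Jensen's inequality gives

$$\Psi_p(z)\ge\Psi\Big(z\sqrt{(p-1)/(p-z^2)}\Big),\qquad 0<z<\sqrt p.$$

This is at least $\Psi(z)$ for $z\le1$, and at least $\Psi\big(z\sqrt{3/(4-z^2)}\big)$ for $1\le z<2$. Now $2(1-\alpha_p^*)=\Psi_p(1/z)+\Psi_p(z)$ with $z=\sqrt k$. For $z$ in $[1,1.2]$, $[1.2,1.35]$, $[1.35,1.5]$ and $[1.5,\infty)$, this sum is at least

$$\Psi(1)+\Psi(1.3),\qquad\Psi(0.84)+\Psi(1.6),\qquad\Psi(0.741)+\Psi(2),\qquad\Psi(0.667),$$

respectively. Each of these exceeds $0.503$. ∎

**Proof of Corollary 2.2.** If $\sigma\{f<0\}>\alpha_p^*$, then $\sigma\{f+\epsilon\le0\}\ge\alpha_p^*$ for some $\epsilon>0$. For small $\theta>0$, the ellipsoid $\{|x|^2-1+\theta(f+\epsilon)\le0\}$ contains this subset of $\mathbb S$. Its volume is less than that of $\mathbb B$, since $f+\epsilon$ has positive mean. This contradicts Theorem 2.1(1). The stated extremal polynomial has mean $1/p+\xi_-\xi_+=0$. ∎

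**Proof of Theorem 3.1.** Dilate an $\alpha$-MVE at $\sigma$ about its center by any factor exceeding one. The interior of the result has $\sigma$-measure greater than $\alpha$, and hence $G_n$-measure greater than $\alpha_n$ for large $n$. So the limit superior of the volumes of $E(t_n,C_n)$ is at most the minimum volume at $\sigma$. The compactness fact completes the proof. ∎

**Proof of Theorem 3.2.** By equivariance, take $\mu=0$ and $\Sigma=I$. Fix any neighborhood of the set of rotations of $(t_\rho,C_\rho)$. By Theorems 2.1 and 3.1, it contains every MVE with coverage sufficiently close to $1/2$, at every distribution in some weakly open neighborhood $\mathcal U$ of $\sigma$.

For small $\eta$ the law of $X$ lies in $\mathcal U$. Almost surely, so do its empirical distributions for all large $n$. Since $t_\rho\ne0$ and $t_\rho^\top C_\rho^{-1}t_\rho=m^2(1-\rho^2)^2/\rho^4$, parts (1) and (2) follow. Part (3) follows because the sample mean converges almost surely to $0$, and the sample covariance matrix to a positive multiple of $I$. ∎
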